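# How Many Labels Does Relational Learning with One Network Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how sparsely a single network can be labeled before its parameters become unlearnable. The model is a pairwise Markov network with a finite label set, bounded features and weights, and degree at most $d$. Each of its $n$ labels is revealed independently with probability $p$. No weak dependence is assumed. We give PAC bounds in terms of a local curvature constant, and they yield the following thresholds for networks of curvature $n^{-o(1)}$. With unlimited computation, learning is governed by $np^2$. A new polynomial-time estimator is governed by $np^{\lceil d/2\rceil+2}$, whereas pseudolikelihood on fully labeled neighborhoods is governed by $np^{d+1}$. Our main result is a converse: for $d\ge4$, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time estimator achieves an exponent below $\lfloor d/2\rfloor+2$ in the worst case. Under this hypothesis, for every even $d\ge4$, the critical number of labels is $n^{1/2}$ statistically and $n^{1-2/(d+4)}$ computationally.

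## 1 Introduction

Relational Markov networks (Taskar et al., 2002) are often trained on one large graph, such as a social or citation network. Links and attributes are cheap to collect, but labels are expensive, and usually only a small fraction of them is known. Several learning methods have been designed for this situation (Xiang and Neville, 2008; McDowell and Aha, 2012). The relevant sample complexity is then the number of labels.

Most theory for one network assumes that every label is observed. Xiang and Neville (2011) gave an asymptotic analysis under weak dependence. He and Zhang (2014), whose paper is our starting point, posed the PAC question and studied maximum likelihood estimation (MLE) under finite distance dependence. They also suggested extending the analysis to tractable estimators. With complete labels, such estimators can be consistent even under strong dependence (Comets, 1992; Chatterjee, 2007; Dagan et al., 2021). However, a term of the pseudolikelihood (Besag, 1975) requires the labels of a node and all its neighbors. A $d$-regular network labeled at rate $p$ contains only $np^{d+1}$ such terms on average.

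Related questions have been studied for independent samples. Goel et al. (2019) adapted interaction screening (Vuffray et al., 2016) to missing entries, using unbiased estimates of functions of a whole neighborhood. Recovering parameters from the sufficient statistics alone is computationally hard (Bresler et al., 2014; Montanari, 2015). For Ising models, statistics of order proportional to the $\ell_1$ width are enough (Jayakumar et al., 2026). These results do not determine how many labels an efficient learner needs.

In this paper we answer that question for pairwise networks with finite label sets and bounded degrees, features and weights. We prove three results.

1. A reweighted MLE learns when $np^2$ is large, and the exponent $2$ is optimal (Theorem 4.1).
2. A polynomial-time estimator learns when $np^{\lceil d/2\rceil+2}$ is large (Theorem 4.2). Each of its terms reads only about half of a neighborhood.
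3. For $d\ge4$, an exponent below $\lfloor d/2\rfloor+2$ is impossible in polynomial time unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 5.1).

The upper bounds depend polynomially on an inverse curvature constant. The lower bound uses worst-case networks of curvature at least $n^{-\gamma}$, where $\gamma>0$ is arbitrarily small. The exponents therefore match for even $d\ge4$ over networks of curvature $n^{-o(1)}$, and they differ by one for odd $d\ge5$. To our knowledge, this is the first sharp separation between the statistical and computational label complexities of relational learning.

## 2 Problem Formulation

### 2.1 Basic Setup

Let $G=(V,E)$ be a graph with $n$ nodes. Its cliques $C_G$ are taken to be its nodes and its edges, with the ends of each edge listed in a given order. Clique $c$ has an observed attribute $x_c$, and node $v$ has a label $y_v$ in a set $\mathcal Y$ of size $q$. A *template* is a feature map $\phi$ with values in $\mathbb R^r$. Writing $\phi_c(y)=\phi(x_c,y_c)$, the model is

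$$P_\theta(y)=\exp\{\langle\theta,T(y)\rangle-\psi(\theta)\},\qquad T(y)=\sum_{c\in C_G}\phi_c(y).$$

One labeling $y$ is drawn from $P_{\theta^*}$. Each node joins a set $O$ with probability $p$, independently of the other nodes and of $y$. The learner receives the graph, the attributes, $p$, $O$ and $y_O$, and must estimate $\theta^*$.

Table 1: Notation

| Symbol | Meaning |
|---|---|
| $n,\ d$ | number of nodes, maximal degree |
| $q,\ r$ | number of label values, number of parameters |
| $p,\ O$ | label rate, set of labeled nodes |
| $\partial v,\ V_v$ | neighbors of $v$, and $\{v\}\cup\partial v$ |
| $y_{-v}$ | all labels except $y_v$ |
| $y^{v\to a}$ | $y$ with $y_v$ replaced by $a$ |
| $C_{min}$ | local curvature |

### 2.2 Definitions and Assumptions

**Definition 2.1** (Local Differences)**.** *For a node $v$ and labels $a,b$, let*

$$D_v^{ab}=\sum_{c\ni v}\left[\phi_c(y^{v\to a})-\phi_c(y^{v\to b})\right].\tag{1}$$

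*This vector is a function of $y_{\partial v}$. The local design matrix is*

$$\Gamma=\frac1n\sum_{v\in V}\sum_{a,b\in\mathcal Y}\sum_{z\in\mathcal Y^{\partial v}}D_v^{ab}(z)D_v^{ab}(z)^T.$$

**Assumption 2.1** (Boundedness)**.** *All degrees are at most $d$, all features satisfy $\|\phi_c\|\le\phi_{max}$, and $\theta^*\in\Theta=\{\theta:\|\theta\|\le\rho\}$. Norms are Euclidean.*

**Assumption 2.2** (Local Curvature)**.** *The least eigenvalue $C_{min}$ of $\Gamma$ is positive.*

We have $u^T\Gamma u=0$ exactly when $\langle u,T\rangle$ is constant. Assumption 2.2 is thus equivalent to identifiability, and $C_{min}$ can be computed without any labels. Correlations may extend over the whole network.

Throughout, $C$ denotes a positive constant that depends only on $d,q,\phi_{max},\rho$ and may change from line to line. In particular, $C_{min}\le C$.

### 2.3 The Road Map

A network average whose terms each involve $\kappa$ nearby labels can be estimated with error of order $(np^\kappa)^{-1/2}$. The sufficient statistic has $\kappa=2$, but converting it into a parameter requires the partition function. In Section 3 we find an estimating equation that avoids the partition function and has $\kappa=\lceil d/2\rceil+2$. Section 4 turns these facts into PAC bounds.

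For the lower bound, we build a small gadget in which a change of parameter can be imitated by a change in the surrounding network. No $\lfloor d/2\rfloor+1$ labels can tell the two changes apart. We then arrange that the surrounding network performs this imitation exactly when a given formula is satisfiable. This is done in Section 5.

## 3 Local Analysis of Dependent Cliques

Assumptions 2.1 and 2.2 are in force in this section and the next. The first two lemmas use standard conditioning arguments.

**Lemma 3.1.** *Let $\tau=q^{-1}e^{-2(d+1)\rho\phi_{max}}$ and $\theta\in\Theta$. Given any labels outside a set $S$, every labeling of $S$ has probability at least $\tau^{|S|}$ under $P_\theta$. Moreover, $\nabla^2\psi(\theta)\succeq (nC_{min}/C)I$.*

**Proof**

The conditional odds of $a$ against $b$ at $v$ are $e^{\langle\theta,D_v^{ab}\rangle}$, so $P_\theta(y_v=a\mid y_{-v})\ge\tau$. Averaging and the chain rule give the first claim.

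Let $A$ be an independent set of $G$. Given the other labels, the labels in $A$ are independent, and $T$ is a sum of functions of one such label each. Hence

$$\operatorname{var}_\theta\langle u,T\rangle\ge\sum_{v\in A}\mathbb E_\theta\operatorname{var}_\theta(\langle u,T\rangle\mid y_{-v})\ge\frac{\tau^{d+2}}2\sum_{v\in A}\sum_{a,b,z}\langle u,D_v^{ab}(z)\rangle^2.$$

Average over the classes of a proper $(d+1)$-coloring, and use $\nabla^2\psi=\operatorname{var}_\theta T$. □

**Lemma 3.2.** *For each $v$, let $\xi_v$ be a sum of at most $C$ terms of the form*

$$p^{-|S|}\mathbf 1\{S\subseteq O\}\,f(y_S),\qquad S\subseteq V_v,\quad |S|\le\kappa,$$

*where $f$ takes values of norm at most $C$ in a Hilbert space. Let $\bar\xi_v=\mathbb E[\xi_v\mid y]$ for all $v$, or let $\bar\xi_v=\mathbb E[\xi_v\mid y_{V\setminus V_v}]$ for all $v$. If $0<\delta<1$ and $np^\kappa\ge\log(2/\delta)$, then with probability at least $1-\delta$,*

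$$\Big\|\frac1n\sum_v(\xi_v-\bar\xi_v)\Big\|\le C\sqrt{\frac{\log(2/\delta)}{np^\kappa}}.$$

**Proof**

Color the nodes with $d^3+1$ colors so that nodes of one color are at distance at least four. Within a color class, the sets $V_v$ are disjoint and no edge joins two of them.

In the first case, condition on $y$. In the second, condition on the labels outside all the sets $V_v$ of the class, and use the Markov property. In both cases, the variables $\xi_v-\bar\xi_v$ of the class become independent and centered. Their norms and their second moments are at most $Cp^{-\kappa}$.

For independent centered Hilbert-valued variables with norms at most $b$ and second moments summing to at most $s^2$, the norm of the sum exceeds $t$ with probability at most $2\exp\{-t^2/(2s^2+2bt/3)\}$ (Pinelis, 1994). Apply this to each class and take a union bound. □

We now construct the estimating equation. Divide the cliques containing $v$ into two groups, each with at most $\lceil d/2\rceil$ edges. This splits the sum (1) as $D_v^{ab}=L_v^{ab}+R_v^{ab}$. Define the *split score*

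$$\Psi_v(\theta)=\sum_{a,b}D_v^{ab}\left[\mathbf 1\{y_v=b\}e^{\langle\theta,R_v^{ab}\rangle}-\mathbf 1\{y_v=a\}e^{-\langle\theta,L_v^{ab}\rangle}\right].\tag{2}$$

The bracket expresses detailed balance through an intermediate weight, as in the acceptance ratio method of Bennett (1976). We have chosen that weight so that each side sees half of the neighbors.

**Theorem 3.1** (Split Balance)**.** *The score $\Psi_v$ is a sum of at most $C$ terms, each depending on at most $\lceil d/2\rceil+2$ labels. Let*

$$\bar\Psi(\theta)=\frac1n\sum_v\mathbb E[\Psi_v(\theta)\mid y_{V\setminus V_v}].$$

*There are $\mu=C_{min}/C$ and $\Lambda=C$, with $\mu\le\Lambda$, such that for every $y$ and every $\theta\in\Theta$,*

$$\langle\theta-\theta^*,\bar\Psi(\theta)\rangle\ge\mu\|\theta-\theta^*\|^2,\qquad\|\bar\Psi(\theta)\|\le\Lambda\|\theta-\theta^*\|.$$

**Proof**

Expand the leading factor $D_v^{ab}$ of (2) by (1). Each resulting term involves $y_v$, the neighbors in one group, and at most one more neighbor.

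Put $u=\theta-\theta^*$. The formula for the conditional odds gives

$$\mathbb E[\Psi_v(\theta)\mid y_{-v}]=\sum_{a,b}P_{\theta^*}(y_v=b\mid y_{-v})\,e^{\langle\theta,R_v^{ab}\rangle}\left(1-e^{-\langle u,D_v^{ab}\rangle}\right)D_v^{ab}.$$

The norm of this vector is at most $C\|u\|$. Since $t(1-e^{-t})\ge t^2e^{-|t|}$, its inner product with $u$ is at least $C^{-1}\sum_{a,b}\langle u,D_v^{ab}\rangle^2$. Given $y_{V\setminus V_v}$, each value of $y_{\partial v}$ has probability at least $\tau^d$. Taking this conditional expectation and averaging over $v$ yields $\langle u,\bar\Psi(\theta)\rangle\ge u^T\Gamma u/C$. □

The split score need not be the gradient of any objective. Theorem 3.1 shows that a step against $\bar\Psi$ nevertheless moves toward $\theta^*$, which is enough for an algorithm.

## 4 PAC Analysis

### 4.1 The Statistical Sample Complexity

Define the reweighted statistic and the reweighted MLE by

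$$\widetilde T=\sum_{c\subseteq O}p^{-|c|}\phi_c(y),\qquad\hat\theta=\operatorname*{argmax}_{\theta\in\Theta}\ \langle\theta,\widetilde T\rangle-\psi(\theta).$$

**Theorem 4.1** (MLE Sample Complexity)**.** *Suppose Assumptions 2.1 and 2.2 hold, and let $\varepsilon,\delta\in(0,1)$. Then $\|\hat\theta-\theta^*\|\le\varepsilon$ with probability at least $1-\delta$, provided that*

$$np^2\ge\frac{C\log(2/\delta)}{\varepsilon^2C_{min}^2}\qquad\text{and}\qquad n\ge\frac{Cr\log(2n)}{\varepsilon^2C_{min}}.$$

*Conversely, let $3\varepsilon\le\rho$. There are networks with $d=r=1$ and constant curvature on which any estimator with this guarantee for all $\theta^*\in\Theta$ needs $np^2\ge\frac{4}{9\varepsilon^2}\log\frac1{4\delta}$.*

**Proof**

Let $\theta^\circ$ maximize the complete log-likelihood $\ell(\theta)=\langle\theta,T\rangle-\psi(\theta)$ over $\Theta$. Strong convexity (Lemma 3.1) gives

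$$\|\hat\theta-\theta^\circ\|\le\frac{C\|\widetilde T-T\|}{nC_{min}},\qquad\|\theta^\circ-\theta^*\|^2\le\frac{C[\ell(\theta^\circ)-\ell(\theta^*)]}{nC_{min}}.$$

Assign each edge to one of its ends and apply Lemma 3.2 with $\kappa=2$. The first distance is then at most $\varepsilon/2$ with probability at least $1-\delta/2$.

For the second distance, note that $\mathbb Ee^{\ell(\theta)-\ell(\theta^*)}=1$ and that $\ell$ is $Cn$-Lipschitz. Markov's inequality on a $1/n$-net of $\Theta$ shows that, with probability at least $1-\delta/2$,

$$\ell(\theta^\circ)-\ell(\theta^*)\le C+r\log(1+2\rho n)+\log(2/\delta).$$

So this distance is also at most $\varepsilon/2$.

For the converse, take $n/2$ disjoint edges, labels $\pm1$, and the single edge feature $y_uy_v$. An individual label is uniform for every $\theta$, so only fully labeled edges are informative. The Kullback–Leibler divergence between the observations under $\theta=0$ and $\theta=3\varepsilon$ is

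$$\mathrm{KL}=\tfrac12np^2\log\cosh(3\varepsilon)\le\tfrac94np^2\varepsilon^2.$$

The estimator yields a test with both errors at most $\delta$. The Bretagnolle–Huber inequality $2\delta\ge\frac12e^{-\mathrm{KL}}$ completes the proof. □

### 4.2 A Polynomial-Time Estimator

Expand each $\Psi_v$ as in Theorem 3.1. Multiply a term that reads the labels in $S$ by $p^{-|S|}\mathbf 1\{S\subseteq O\}$, and let $\widetilde\Psi(\theta)$ be the resulting average over $v$. The *split estimator* is the iteration

$$\theta^{(0)}=0,\qquad\theta^{(k+1)}=\Pi_\Theta\big(\theta^{(k)}-\zeta\widetilde\Psi(\theta^{(k)})\big),$$

where $\Pi_\Theta$ is Euclidean projection. One step costs at most $Cnr$ arithmetic operations and exponentials.

**Theorem 4.2** (Efficient Sample Complexity)**.** *Suppose Assumptions 2.1 and 2.2 hold, and let $\varepsilon,\delta\in(0,1)$. Let $0<\zeta\le C_{min}/C$ and $k\ge C\log(2/\varepsilon)/(\zeta C_{min})$. Then $\|\theta^{(k)}-\theta^*\|\le\varepsilon$ with probability at least $1-\delta$, provided that*

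$$np^{\lceil d/2\rceil+2}\ge\frac{C\log(2/\delta)}{\varepsilon^2C_{min}^2}.$$

**Proof**

We first control $\widetilde\Psi-\bar\Psi$ uniformly in $\theta$. The map $\Phi(z)=(z^{\otimes i}/\sqrt{i!})_{i\ge0}$ satisfies $\langle\Phi(\theta),\Phi(z)\rangle=e^{\langle\theta,z\rangle}$. Each term of (2) is therefore obtained by applying to $\Phi(\theta)$ an operator of rank at most one. This operator does not depend on $\theta$, and its Hilbert–Schmidt norm is at most $C$.

Apply the second case of Lemma 3.2 to these operators. Since $\|\Phi(\theta)\|\le e^{\rho^2/2}$, with probability at least $1-\delta$ we have

$$\xi:=\sup_{\theta\in\Theta}\|\widetilde\Psi(\theta)-\bar\Psi(\theta)\|\le C\sqrt{\frac{\log(2/\delta)}{np^{\lceil d/2\rceil+2}}}.$$

Put $u_k=\theta^{(k)}-\theta^*$. Theorem 3.1 gives

$$\langle u_k,\widetilde\Psi(\theta^{(k)})\rangle\ge\frac\mu2\|u_k\|^2-\frac{\xi^2}{2\mu},\qquad\|\widetilde\Psi(\theta^{(k)})\|^2\le2\Lambda^2\|u_k\|^2+2\xi^2.$$

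Projection does not increase the distance to $\theta^*$. For $\zeta\le\mu/(4\Lambda^2)$ we thus obtain

$$\|u_{k+1}\|^2\le(1-\zeta\mu/2)\|u_k\|^2+2\zeta\xi^2/\mu.$$

Consequently $\|u_k\|^2\le\rho^2e^{-k\zeta\mu/2}+4\xi^2/\mu^2\le\varepsilon^2$. □

## 5 The Computational Lower Bound

We now show that halving the neighborhood is essentially all that an efficient algorithm can do.

**Theorem 5.1** (Computational Sample Complexity)**.** *For every $d\ge4$ there is a template with $q=24$, $r=2$ and finitely many attribute values that has the following property. Fix $\gamma>0$ and a rational $\alpha>1/(\lfloor d/2\rfloor+2)$, and let $p=n^{-\alpha}$. Suppose a randomized polynomial-time estimator has error below $1/2$ with probability at least $2/3$, for both $\theta^*\in\{(0,1),(1,1)\}$, on every sufficiently large network with degrees at most $d$ and $C_{min}\ge n^{-\gamma}$. Then $\mathrm{NP}=\mathrm{RP}$.*

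Throughout this section,

$$s=\lfloor d/2\rfloor\ge2,\qquad j=s+1.$$

We prepare the proof in three steps. We construct a gadget that hides a parameter from any $j$ labels, then a circuit that controls the gadget privately, and then a Markov network that simulates the circuit.

### 5.1 A Masking Gadget

A *star* has a uniform *center* $\sigma\in\{0,1\}$ and $2s-1$ *ports* $Y_i\in\{1,2,3\}$. Given $\sigma$, the ports are independent with law $\pi_\sigma$, where

$$\pi_0=(\tfrac13,\tfrac13,\tfrac13),\qquad\pi_1=(\tfrac16,\tfrac13,\tfrac12).$$

**Lemma 5.1.** *There is a function $g$ of the ports such that $\mathbb E[(g(Y)-\sigma)f]=0$ whenever $f$ depends on at most $s$ of the variables $\sigma,Y_1,\dots,Y_{2s-1}$.*

**Proof**

It suffices to show that $f\mapsto\mathbb E[f\mid Y]$ is injective on the span of these functions. Indeed, $\mathbb E[f\mid Y]\mapsto\mathbb E[f\sigma]$ is then a well-defined linear functional, and it is represented by some $g(Y)$.

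Let $f$ be in the kernel, and write $f_a=f(a,\cdot)$. Put $w=\pi_1/\pi_0$, $w_i=w(Y_i)$ and $W=\prod_iw_i$. Then

$$f_0=-Wf_1.$$

Since $w$ takes three distinct values, $1,w,1/w$ form a basis for the functions of one port. Expand in the product basis, and call the number of nonconstant factors of a monomial its degree. Both $f_0$ and $f_1$ have degree at most $s$, and $f_0-f_1$ has degree at most $s-1$.

Multiplication by $W^{\pm1}$ turns every constant factor into $w^{\pm1}$. This gives the following fact.

$(\ast)$ If $f_0$ and $f_1$ have degree at most $k$, then every monomial of $f_0$ has at least $2s-1-k$ factors $w$, and every monomial of $f_1$ has at least $2s-1-k$ factors $1/w$.

A monomial of degree $s$ has the same coefficient in $f_0$ and $f_1$. If it occurs, then $(\ast)$ with $k=s$ forces $2(s-1)\le s$. So none occurs when $s\ge3$.

When $s=2$, the same facts give

$$f_1=\sum_{i\ne k}c_{ik}\frac{w_i}{w_k}+\sum_k\frac{c_k}{w_k}.$$

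Let $\{i,k,l\}=\{1,2,3\}$. Since $w^2=3w-\frac{11}4+\frac3{4w}$, comparing coefficients of $w_l/w_i$ in $f_0=-Wf_1$ gives $c_{li}=-\frac34c_{ik}$. Taking the largest absolute value shows that all $c_{ik}$ vanish.

In either case, both functions have degree at most $s-1$. Now $(\ast)$ with $k=s-1$ requires $s$ nonconstant factors in every monomial. Hence $f=0$. □

A network with positive potentials cannot access the ports without noise. We therefore attach three *readers* to each port. Identify $\{1,2,3\}$ with three elements of $\{0,1\}^2$. Given the star, each reader $\beta$ of port $i$ independently draws $U_\beta\in\{0,1\}^2$ from $Q(\cdot\mid Y_i)$. Here $Q(u\mid y)$ is $1/2$ if $u=y$ and $1/6$ otherwise.

Each reader also has an independent noise variable $\omega_\beta$. It determines a pair $e_\beta$ of independent Bernoulli$(\eta_*)$ bits, where $\eta_*\le1/4$. Put

$$z_\beta=U_\beta\oplus e_\beta,\qquad Z_\beta=(U_\beta,\omega_\beta).$$

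The *gadget* consists of two independent copies of this structure, with centers $\sigma$ and $\sigma'$. Its *variables* are the centers, the ports and the $Z_\beta$. Let $\nu$ be its law, let $z=(z_\beta)$, and set

$$h=(\sigma-\tfrac12)(\sigma'-\tfrac12).$$

**Lemma 5.2** (Masking)**.** *There is a function $H(z)$ such that $\mathbb E_\nu[H-h\mid S]=0$ for every set $S$ of at most $j$ gadget variables. Its values are rational functions of $\eta_*$ that are bounded and Lipschitz on $[0,1/4]$.*

**Proof**

Consider one star. The matrix $Q$ has rank three, and flipping bits with probability $\eta_*$ is an invertible channel. So there are functions $\chi_y$ with

$$\mathbb E[\chi_y(z_\beta)\mid Y_i]=\mathbf 1\{Y_i=y\}$$

for each reader $\beta$ of port $i$. They can be chosen as polynomials in $\eta_*$ and $(1-2\eta_*)^{-1}$.

Let $\operatorname{maj}(a,b,c)=ab+bc+ca-2abc$. If two arguments equal the same bit, this polynomial equals that bit, whatever the third real argument is. For $y=1,2$, let $m_{i,y}$ be $\operatorname{maj}$ of the three values $\chi_y(z_\beta)$ at port $i$. Let $m_{i,3}=1-m_{i,1}-m_{i,2}$. By multilinearity, for any one reader $\beta$ of port $i$,

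$$\mathbb E[m_{i,y}\mid Y_i,Z_\beta]=\mathbf 1\{Y_i=y\}.\tag{3}$$

Define

$$H_1=\sum_{y_1,\dots,y_{2s-1}}\big(g(y)-\tfrac12\big)\prod_im_{i,y_i}.$$

We claim that $\mathbb E[H_1\mid S]=\mathbb E[\sigma-\frac12\mid S]$ when $S$ consists of at most $s$ variables of this star. There are two cases.

Suppose first that $S$ contains at most one reader variable of each port. By (3), $\mathbb E[H_1\mid\sigma,Y,S]=g(Y)-\frac12$. For any function $f$ of $S$, the function $\mathbb E[f\mid\sigma,Y]$ depends on at most $s$ of the center and the ports. The claim follows from Lemma 5.1.

Suppose instead that $S$ contains two reader variables of one port. Call a port together with its readers a leg. Then $S$ meets a set $I$ of at most $s-1$ legs. Lemma 5.1 gives $\mathbb E[g(Y)\mid\sigma,Y_I=y_I]=\sigma$ for all $y_I$. Given $\sigma$ and all variables in these legs, the mean of $H_1$ is therefore

$$(\sigma-\tfrac12)\sum_{y_I}\prod_{i\in I}m_{i,y_i}=\sigma-\tfrac12.$$

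This proves the claim.

Let $H_1'$ be the same function on the other star, and put $H=H_1H_1'$. The conditional means of $H$ and $h$ factor over the two stars. If each star contains at most $s$ variables of $S$, the factors agree. Otherwise one star contains none, and both conditional means are zero. □

Fix a rational constant $t\in(0,1)$ such that $t|H|\le1/2$ for all $\eta_*\le1/4$. By Lemma 5.2, the two probability laws

$$(1+th)\,\nu\qquad\text{and}\qquad(1+tH)\,\nu\tag{4}$$

agree on every set of $j$ gadget variables. The first changes the interaction between the centers. The second changes only the weights of $z$.

### 5.2 A Private Circuit

Let $F$ be a Boolean formula of length $m$, and let $\#F$ be its number of satisfying assignments. Let $B(z)\le2^{m+1}$ be a table of nonnegative integers, to be chosen later.

A *secret* is a tuple $X=(z,b,a,u)$, where $b$ is a bit, $a$ is an assignment and $0\le u<2^{m+1}$. We *accept* it in two cases:

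- $b$, $a$ and $u$ are all zero;
- $b=1$, $F(a)=1$ and $u<B(z)$.

The number of accepted secrets with a given $z$ is

$$\mathcal N(z)=1+\#F\cdot B(z).\tag{5}$$

We hide the secret by simulating a multiparty protocol, an idea of Ishai et al. (2007). Broadbent and Grilo (2020) used local simulability in a related way to prove hardness of a marginal consistency problem. We need the following theorem of Ben-Or et al. (1988); a full proof is given by Asharov and Lindell (2017).

*Consider a fixed number of parties, greater than $2j$, and a Boolean circuit that maps their inputs to one output for each party. In polynomial time one can construct a protocol, using uniform random bits, that always delivers the correct outputs. The joint view of any $j$ parties, consisting of their inputs, random bits and received messages, can be sampled exactly in polynomial time from their own inputs and outputs.*

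Take one party for each of the $6(2s-1)>2j$ readers. Party $\beta$ has an input string $X_\beta$, and the secret is $X=\bigoplus_\beta X_\beta$. Its output consists of $z_\beta$ and the acceptance bit.

Write the protocol as a Boolean circuit with fan-in and fan-out at most two. Its *sources* are the input bits and the random bits. Add unused sources so that their number $m_0$ is a fixed polynomial in $m$. Each gate or source is *owned* by a party whose view determines its inputs or its value.

The circuit ends in *terminal wires*. Two of them carry $z_\beta$ and leave gates owned by $\beta$, for each $\beta$. Another $m_1=3(m_0+m)$ carry copies of the acceptance bit.

**Lemma 5.3.** *Let the sources be uniform, and condition on acceptance and on $z$. The joint view of any set $J$ of at most $j$ parties can be sampled in polynomial time from $(z_\beta)_{\beta\in J}$.*

**Proof**

The conditioning concerns only $X$. Since $J$ omits a party, its inputs are uniform and independent of $X$. The random bits of the protocol remain uniform given all the inputs. It therefore suffices to draw uniform inputs for $J$ and apply the quoted theorem. □

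### 5.3 Simulation with Positive Potentials

We use the reliable circuits of von Neumann (1956), with expanders as in Pippenger (1985). Besides reliability, we need the error pattern to forget its past. Otherwise a single label could carry information about many gates.

**Lemma 5.4.** *For every sufficiently large even $K$, the circuit can be converted, in time polynomial in its size and $K$, into a pairwise Markov network with degrees at most four. The potentials come from a fixed finite list of positive tables, and each label has at most three bits. The labels are functions of uniform source values and independent noise. If the network has $M$ nodes, then except with probability $M2^{-K}$ they equal certain* ideal labels *with the following properties.*

*(a) Each node is attached to one gate or source. Its ideal label is an efficiently computable function of the noise and of the inputs of that gate, or the value of that source.*

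*(b) Each terminal wire has its own independent component of the noise, which affects only the nodes on that wire. These nodes are attached to the gate that the wire leaves. The wire ideally delivers its value plus an error bit, modulo two. The error bit depends only on this component of the noise, and it has the same mean $\eta_*=\eta_*(K)\le1/4$ on every terminal wire.*

*The noise can be sampled to any inverse-polynomial accuracy in polynomial time.*

**Proof**

*Expanders.* Take an explicit cubic graph on $K$ vertices whose nontrivial eigenvalues have absolute value at most $2.9$ (Alon, 2021). Its edge expansion is at least $1/20$. A fixed power of it has odd degree $\Delta$ and normalized nontrivial eigenvalues at most $1/12$ in absolute value.

Suppose $|A|\le K/4$, and let $A'$ be the set of vertices with more than half of their $\Delta$ neighbors in $A$, counted with multiplicity. The expander mixing lemma gives $|A'|/2\le|A'|/4+\sqrt{|A||A'|}/12$. Hence

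$$|A'|\le|A|/8.\tag{6}$$

*Construction.* An ordinary node has as its label the bits that it receives, and it emits a fixed function of them. An edge has potential $1-\eta$ if the received and emitted bits agree, and $\eta$ otherwise. Here $\eta$ is a small rational constant. These potentials are normalized, so they describe independent flips on the edges.

A source is represented by $K$ one-bit nodes on the cubic expander, with the same agreement potential. Its value is their majority, with ties decided by the first node. By symmetry, this value is uniform and independent of the set of nodes that disagree with it.

The noise consists of these sets and all the flips. It can be sampled as claimed, because zero-field ferromagnetic Ising models can be sampled in polynomial time (Jerrum and Sinclair, 1993; Randall and Wilson, 1999).

Every source or gate becomes a *stage* of $K$ *cells*, and every wire becomes a chain of $2K$ stages.

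- Cell $i$ of a source copies the $i$th source node.
- Cell $i$ of a gate applies the gate to the $i$th cells at the ends of its input wires.
- Cell $i$ of a wire stage takes the majority of its $\Delta$ expander neighbors in the preceding stage.

Each cell ends in a tree of copy nodes with $2\Delta$ leaves, and each leaf is used at most once. A majority of odd arity can be composed from three-input majorities without constants (Post, 1941). So wire cells need only copy nodes and three-input majority nodes with one outgoing edge. All cells have bounded size, and all degrees are at most four. A terminal wire delivers a leaf of the first cell of its last stage, through one more noisy edge.

*Reliability.* A cell is *faulty* if an edge entering one of its ordinary nodes is flipped. It is *bad* if one of its leaves emits a bit other than the correct value of its stage. Faults are independent, with probabilities at most some $\eta_1$ that tends to zero with $\eta$.

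Put $k=K/32$. A stage has more than $k$ faults with probability at most $2^K\eta_1^{k}$. A source has more than $k$ disagreeing nodes with probability at most $2^K(\eta/(1-\eta))^{k/20}$. Both bounds are at most $2^{-K}$ for small $\eta$.

Suppose none of these events occurs. By (6) and induction, each source or gate stage has at most $5k$ bad cells, and each wire stage has at most $2k$.

*Forgetting.* The *clean run* of a wire uses the same flips but starts from correct inputs. It also has at most $2k$ bad cells in each stage.

Call two cells of a wire adjacent if one feeds the other. A given cell lies in at most $(2e\Delta)^\ell$ connected sets of $\ell$ cells. For small $\eta$, the probability that one of these sets is at least half faulty is at most

$$(2e\Delta)^\ell\,2^\ell\eta_1^{\ell/2}\le8^{-\ell}.\tag{7}$$

Suppose the real and clean runs have different outputs at stage $K$. Tracing the difference backward gives a path through stages $1,\dots,K$, each of whose cells is bad in one of the runs. Let $\mathcal K$ be the component containing this path, among the cells of those stages that are bad in either run. Then $|\mathcal K|\ge K$, and $\mathcal K$ has at most $K/8$ cells in any stage.

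A nonfaulty cell of $\mathcal K$ beyond the first stage takes more than half of its inputs from $\mathcal K$. Summing (6) over the stages shows that $\mathcal K$ has at most $K/8+|\mathcal K|/8$ nonfaulty cells. So at least half of $\mathcal K$ is faulty. By (7), such a set exists with probability at most $K\sum_{\ell\ge K}8^{-\ell}\le2^{-K}$.

Outside all the exceptional events, the real and clean runs agree on the second half of every wire. These events have total probability at most $M2^{-K}$.

*Ideal labels.* On the second half of a wire, use its clean run. On a gate stage and on the first halves of its outgoing wires, run forward from the clean runs of its input wires. At a source, run forward from the source nodes. Attach each wire to the gate or source that it leaves. These labels equal the real ones outside the exceptional events, and they satisfy (a).

Copying and majority commute with complementation. The error of a clean run therefore depends only on its flips. If the stages of a terminal wire have at most $k$ faults each, then (6) shows that every component of bad cells in its clean run is at least $7/8$ faulty. By (7),

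$$\eta_*\le\sum_{\ell\ge1}8^{-\ell}+2K2^{-K}+\eta\le\tfrac14.$$

This proves (b). □

### 5.4 Proof of Theorem 5.1

**Proof**

*The network.* Given $F$, let $K=2(m_1+m)$ and $N=m^{c_0}$, where $c_0$ is a large constant. By simulating one clean wire, estimate $\eta_*$ within $1/(Nm)$, with failure probability $o(1)$. Let $\widehat H$ be the function of Lemma 5.2 for this estimate, clipped to $[0,1/4]$. Choose

$$B(z)=\lfloor2^m(1+t\widehat H(z))\rfloor.$$

Apply Lemma 5.4, and make the following attachments.

- Each acceptance wire delivers its bit to a new node, with node potential $2$ at label $1$ and $1$ at label $0$.
- The two wires for $z_\beta$ deliver their bits to a reader node, whose label is $U_\beta$. Their noise is $\omega_\beta$.
- The centers and ports are added, with edge potentials $\pi_\sigma(Y_i)$ and $Q(U_\beta\mid Y_i)$ in each star.
- The two centers are joined by an edge with feature $(\log(1+th),0)$.

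Every other clique has feature $(0,\log\text{potential})$. For $\theta=(\theta_1,1)$, the central edge thus has potential $(1+th)^{\theta_1}$, and all other potentials are as specified.

Call this network $G_F$. Its size $M$ is polynomial in $m$, with a bound independent of $c_0$. The centers have degree $2s\le d$, and all other degrees are at most four. Each label set has size $2$, $3$, $4$ or $8$. We enlarge it to size $24$ with a component that no feature uses. Only finitely many feature tables occur, so they form one template.

*The law of $G_F$.* The attached potentials reweight a base measure in which the sources, centers and ports are uniform and the noise is independent. The weight lies between $1/C$ and $C2^{m_1}$. Replace the real labels by the ideal ones, both in this weight and in the output. By Lemma 5.4, this changes the law in total variation by at most

$$C2^{m_1}M2^{-K}=O(2^{-m}).$$

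Under the ideal law, averaging over the noise of the acceptance wires gives the factor $(2-\eta_*)^{m_1}$ on acceptance and $(1+\eta_*)^{m_1}$ on rejection. Acceptance has base probability at least $2^{-m_0}$. So rejection has probability at most $C2^{m_0}(5/7)^{m_1}=O(2^{-m})$.

Condition on acceptance. The weight now factors, with three consequences.

1. The gadget variables have law proportional to $\mathcal N(z)(1+th)^{\theta_1}\nu$. Here we use that $z_\beta\mapsto U_\beta$ is a bijection for fixed $\omega_\beta$.
2. Given the gadget variables, the sources are uniform subject to acceptance and to $z$.
3. The noise other than the $\omega_\beta$ is independent of both. Its law is unchanged except for a factor $1$ or $2$ on each acceptance wire. It can be sampled by rejection, one wire at a time.

Let $S$ be a set of at most $j$ nodes. Each is a center, a port, or a node belonging to one party, where reader $\beta$ belongs to party $\beta$. By Lemmas 5.3 and 5.4, the ideal labels on $S$ can be generated efficiently from at most $j$ gadget variables. These are the centers and ports in $S$, and the $Z_\beta$ of the parties involved. The generating procedure uses neither $\theta_1$ nor $\#F$.

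*Simulating the labels.* If $F$ is unsatisfiable, take $\theta^*=(1,1)$. By (5), the gadget law is $(1+th)\nu$.

If $F$ is satisfiable, take $\theta^*=(0,1)$. By (5) and the choice of $B$, the gadget law is within $O(2^{-m}+1/(Nm))$ of $(1+tH)\nu$.

The two laws in (4) agree on any $j$ variables. So one simulator serves both cases: sample the gadget from $(1+th)\nu$, and run the generating procedure for $S$. It takes polynomial time and has total variation error $O(2^{-m}+1/(Nm))$.

*The reduction.* Let $G$ consist of $N$ disjoint copies of $G_F$, so that $n=NM$. Draw $O$ at rate $p=n^{-\alpha}$. Some copy contains more than $j$ labeled nodes with probability at most

$$N(pM)^{j+1}\le M^{j+1}N^{1-\alpha(j+1)}.$$

Since $j+1=\lfloor d/2\rfloor+2$, we have $\alpha(j+1)>1$. This probability is therefore $o(1)$ when $c_0$ is large. Simulating the copies independently produces the learner's entire input with total variation error $o(1)$.

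It remains to check the curvature. At a center, the vector $D^{10}_v$ has a nonzero first coordinate that does not depend on the ports. Its second coordinate is $\sum_i\log w(Y_i)$, which does. Each center thus contributes a fixed positive definite matrix to $n\Gamma$. Hence $C_{min}\ge1/(CM)\ge n^{-\gamma}$ when $c_0$ and $m$ are large.

Run the estimator, and declare $F$ satisfiable exactly when $\hat\theta_1<1/2$. The answer is correct with probability at least $2/3-o(1)$. So $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$ (Ko, 1982). □

## 6 Consequences

### 6.1 Discussions on Sample Complexity Bounds

He and Zhang (2014) regarded the factor $1/\delta$ in their bound as a cost of dependence. Under our assumptions, which include a finite label set and bounded weights, confidence costs only $\log(1/\delta)$. Dependence also leaves the statistical exponent unchanged, since an arbitrary network has the same exponent as a collection of independent edges.

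The cost of dependence appears instead in computation. On the networks of Theorem 5.1, with $\gamma$ small and $\alpha<1/2$, the reweighted MLE is consistent. The labels determine the parameter, but recovering it is as hard as satisfiability. Once groups of $\lceil d/2\rceil+2$ nearby labels become plentiful, the split estimator bypasses this difficulty.

### 6.2 Thresholds for Consistency

Fix a bounded template and a degree bound, and let $\rho\ge2$. Call a sequence of networks *well conditioned* if $n\to\infty$ and $C_{min}=n^{-o(1)}$. An estimator is *consistent at exponent $\alpha$* if, with $p=n^{-\alpha}$, it converges in probability to $\theta^*$ for every $\theta^*\in\Theta$ along every well-conditioned sequence.

**Theorem 6.1** (Label Thresholds)**.** *Let $d\ge4$, and let $\alpha>0$ be rational.*

*(a) If $\alpha<1/2$, every template admits an estimator consistent at exponent $\alpha$. If $\alpha\ge1/2$, some template does not.*

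*(b) If $\alpha<1/(\lceil d/2\rceil+2)$, every template admits a polynomial-time estimator consistent at exponent $\alpha$. If $\alpha>1/(\lfloor d/2\rfloor+2)$ and $\mathrm{NP}\ne\mathrm{RP}$, some template does not.*

**Proof**

Part (a) follows from Theorem 4.1. For the first half of (b), apply Theorem 4.2 with $\zeta=n^{-1/2}$ and $k=n$.

For the second half, fix a polynomial-time estimator and apply Theorem 5.1 with $\gamma=1/i$ for $i=1,2,\dots$. We obtain networks of increasing sizes $n_i$, with $C_{min}\ge n_i^{-1/i}$, on which the error is at least $1/2$ with probability at least $1/3$. This sequence is well conditioned, and the same $\theta^*$ occurs along a subsequence. □

For even $d\ge4$, the two bounds in (b) coincide at $\alpha=2/(d+4)$. When $d=10$, for example, the critical number of labels is $n^{1/2}$ with unlimited computation and $n^{6/7}$ in polynomial time. Fully labeled neighborhoods of a regular network appear only at $n^{10/11}$ labels.

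## 7 Concluding Remarks

We determined the statistical label threshold for well-conditioned pairwise Markov networks of bounded degree, with no assumption on the decay of dependence. Assuming $\mathrm{NP}\ne\mathrm{RP}$, we also determined the polynomial-time threshold for every even degree $d\ge4$. Both sides of the latter result come from half neighborhoods. Two halves suffice to balance the conditional odds at a node, while smaller sets of labels can be deceived by the remaining neighbors.

Several cases remain open. For odd $d\ge5$, our exponents differ by one, and we have no computational lower bound for $d=3$. The hard networks have $24$ label values and slowly vanishing curvature. We do not know whether the same threshold holds for binary labels or for constant curvature. Finally, the constants in our upper bounds grow rapidly with $d$, and we have not tried to optimize them.

## References

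N. Alon. Explicit expanders of every degree and size. *Combinatorica* **41**, 2021.

G. Asharov and Y. Lindell. A full proof of the BGW protocol for perfectly secure multiparty computation. *J. Cryptology* **30**, 2017.

C. H. Bennett. Efficient estimation of free energy differences from Monte Carlo data. *J. Comput. Phys.* **22**, 1976.

M. Ben-Or, S. Goldwasser, and A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. *Symposium on Theory of Computing*, 1988.

J. Besag. Statistical analysis of non-lattice data. *The Statistician* **24**, 1975.

G. Bresler, D. Gamarnik, and D. Shah. Hardness of parameter estimation in graphical models. *Advances in Neural Information Processing Systems*, 2014.

A. Broadbent and A. B. Grilo. QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge. *Foundations of Computer Science*, 2020.

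S. Chatterjee. Estimation in spin glasses: a first step. *Ann. Statist.* **35**, 2007.

F. Comets. On consistency of a class of estimators for exponential families of Markov random fields on the lattice. *Ann. Statist.* **20**, 1992.

Y. Dagan, C. Daskalakis, N. Dikkala, S. Goel, and A. V. Kandiros. Statistical estimation from dependent data. *International Conference on Machine Learning*, 2021.

S. Goel, D. M. Kane, and A. R. Klivans. Learning Ising models with independent failures. *Conference on Learning Theory*, 2019.

P. He and C. Zhang. Non-asymptotic analysis for relational learning with one network. *International Conference on Artificial Intelligence and Statistics*, 2014.

Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai. Zero-knowledge from secure multiparty computation. *Symposium on Theory of Computing*, 2007.

A. Jayakumar, S. Shukla, M. Vuffray, A. Y. Lokhov, and S. Misra. Computationally sufficient statistics for Ising models. Preprint, 2026.

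M. Jerrum and A. Sinclair. Polynomial-time approximation algorithms for the Ising model. *SIAM J. Comput.* **22**, 1993.

K.-I Ko. Some observations on the probabilistic algorithms and NP-hard problems. *Inform. Process. Lett.* **14**, 1982.

L. McDowell and D. Aha. Semi-supervised collective classification via hybrid label regularization. *International Conference on Machine Learning*, 2012.

A. Montanari. Computational implications of reducing data to sufficient statistics. *Electron. J. Statist.* **9**, 2015.

J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*. Princeton University Press, 1956.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22**, 1994.

N. Pippenger. On networks of noisy gates. *Foundations of Computer Science*, 1985.

E. L. Post. *The Two-Valued Iterative Systems of Mathematical Logic.* Princeton University Press, 1941.

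D. Randall and D. Wilson. Sampling spin configurations of an Ising system. *Symposium on Discrete Algorithms*, 1999.

B. Taskar, P. Abbeel, and D. Koller. Discriminative probabilistic models for relational data. *Conference on Uncertainty in Artificial Intelligence*, 2002.

M. Vuffray, S. Misra, A. Y. Lokhov, and M. Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. *Advances in Neural Information Processing Systems*, 2016.

R. Xiang and J. Neville. Pseudolikelihood EM for within-network relational learning. *International Conference on Data Mining*, 2008.

R. Xiang and J. Neville. Relational learning with one network: an asymptotic analysis. *International Conference on Artificial Intelligence and Statistics*, 2011.
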